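\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\ar}{\leftarrow}
\newcommand{\no}{\mathit{not}\;}
\newcommand{\que}{\mbox{?--}\,}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\Nb}{\mathrm{Nb}}
\newcommand{\T}{\mathcal{T}}

\title{Contextual Query Answering without Retraction\\ in Resource-Based Answer Set Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Costantini and Formisano proposed to answer a sequence of queries under resource-based answer set
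semantics by evaluating each query in the table of proofs left by the earlier ones. A stored proof,
however, may exclude answer sets that a later query needs. We ask how many alternative tables must be
kept if no literal is ever retracted from a table. We consider finite ground normal programs in which
every atom may be queried, and we count tables, not running time.
Suppose that, for every set of queries known in advance, $c$ tables proving them account for all the
resource-based answer sets that contain them. We prove that $n^{O(c^3\log^2 n)}$ tables then suffice when the
queries arrive one at a time, where $n$ is the number of atoms. For $c=1$ a single table suffices.
Already for $c=2$, there are programs of polynomial size that need $n^{\Omega(\log n/\log\log n)}$
tables. We also characterize the programs for which one table is enough, and we prove that deciding
whether two are enough is PSPACE-complete.
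\end{abstract}

\section{Introduction}

Logic programs under the answer set semantics \citep{GL88} are normally handed to a solver, which
computes whole answer sets. A smaller line of work starts from a query and looks for a proof of it.
\citet{BPS08} give a resolution calculus for credulous reasoning. \citet{GGMS09} base local computation
on an incrementally constructible approximation of answer sets, and \citet{MG14} compute partial answer
sets in a goal-directed way. All of them must cope with the fact that the answer set semantics lacks
Relevance \citep{Dix95}. Resource-based answer set semantics \citep{CF15} was designed to remove this
obstacle, and \citet{CF16} equipped it with a tabled top-down procedure.

A distinctive feature of that procedure is its treatment of sequences of queries. After $\que A_1$
succeeds, the atoms proved and the negative literals assumed stay in the table, and $\que A_2$ is
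evaluated in this \emph{context}. The aim is that both queries succeed exactly when some resource-based
answer set contains $A_1$ and $A_2$. But the table records how $A_1$ was proved, and this may say more
than the user asked. Consider the program
\[
\Pi_0=\{\,\mathit{train}\ar\no\mathit{car}.\quad \mathit{car}\ar\no\mathit{train}.\quad
\mathit{trip}\ar\mathit{train}.\quad \mathit{trip}\ar\mathit{car}.\,\},
\]
whose resource-based answer sets are $\{\mathit{train},\mathit{trip}\}$ and
$\{\mathit{car},\mathit{trip}\}$. Every proof of $\mathit{trip}$ commits to one means of transport, and
the user may next ask for the other. So the completeness for query sequences asserted in Theorem~3.2 of
\citet{CF16} can hold only if earlier proofs are chosen with knowledge of later queries, or are reopened.

One remedy is to retract the stored proofs and prove the old queries again. The other, which preserves
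the idea of a context, is to keep several tables side by side. Each table only grows, but it may be
copied or abandoned. In this paper we ask how many tables the second remedy requires. We call this
number the \emph{width} $w(\Pi)$ of the program.

There is a static obstruction to small width. For each set $S$ of successful queries, the tables must
jointly account for every resource-based answer set containing $S$ (Lemma~\ref{coverage}). Let the
\emph{cover number} $c(\Pi)$ be the number of tables that this takes for the worst $S$, when $S$ is known
in advance. Then $c(\Pi)\le w(\Pi)$, and the gap is the cost of not knowing the future queries.
A procedure that covers each new query separately may multiply its tables by $c(\Pi)$ at every step.
Our main result is that, for bounded cover number, this exponential growth can always be avoided, while
superpolynomial growth sometimes cannot.

The notion of width is borrowed from automata theory. \citet{KM19} define the width of a
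nondeterministic automaton as the number of states that must be tracked in order to build an accepting
run on the fly. Our $w(\Pi)$ is this quantity for the automaton, in general exponentially large, whose
states are the tables of $\Pi$. For explicitly given automata they show that comparing the width with a
bound is EXPTIME-complete, and polynomial if the bound is fixed. Algorithms that maintain several
irrevocable partial solutions have also been studied for particular optimization and search problems
\citep{HIMT02,ABBIMP11}. Interactive answer set programming \citep{GOS15} supports successive queries by
calling a solver repeatedly, so it is not bound by earlier proofs. We know of no earlier study of the
number of tables needed for contextual queries, or of its relation to the cover number.

In summary, for finite ground normal programs with $n$ atoms, all of which may be queried, we prove the
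following.
\begin{itemize}
\item One table suffices exactly when $c(\Pi)=1$. The families of resource-based answer sets of such
programs are exactly the families of maximal cliques of graphs (Theorem~\ref{one}).
\item Every program with cover number $c$ has width $n^{O(c^3\log^2n)}$ (Theorem~\ref{upper}).
\item There are programs of polynomial size with cover number $2$ and width
$n^{\Omega(\log n/\log\log n)}$. For growing $c$, an exponential dependence on $c$ is unavoidable
(Theorem~\ref{lower}).
\item For each fixed $p\ge2$, deciding whether $p$ tables suffice is PSPACE-complete
(Theorem~\ref{pspace}). For $p=1$ the problem is in $\mathrm{P}^{\mathrm{NP}}$.
\end{itemize}
For fixed $c\ge 2$ the upper and lower bounds are both quasi-polynomial, but they do not coincide. Their
exponents agree up to a factor $O((\log\log n)^2)$ if tables are counted only during the first
$\log^5 n$ queries (Corollary~\ref{cor}).

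Section~\ref{background} recalls the semantics. Section~\ref{main} defines query answering with several
tables and states the results, and Section~\ref{conclusions} concludes. The proofs of the theorems are in
the Appendix. Logarithms are to base~$2$, and $[m]=\{1,\dots,m\}$.

\section{Background on Resource-based Answer Sets}\label{background}

A \emph{program} $\Pi$ is a finite set of ground rules
$A\ar B_1,\dots,B_i,\no C_1,\dots,\no C_j$. A \emph{literal} is an atom $A$ of $\Pi$ or its default
negation $\no A$; these two are \emph{complementary}. For a set $U$ of atoms we write
$\no U=\{\no A: A\in U\}$. The \emph{size} of $\Pi$ is the number of occurrences of literals in it.

\begin{definition}[Resource-based Answer Sets]\label{ras}
A set $I$ of atoms is \emph{consistently supported} if its elements can be listed so that each is the
head of a rule whose positive body atoms come earlier in the list and whose body has no literal
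$\no C$ with $C\in I$. A \emph{resource-based answer set} (RAS) is a consistently supported set that is
maximal under inclusion.
\end{definition}

The RASs of a program thus form a non-empty antichain of consistently supported sets. Every answer set
is a RAS. A program without answer sets still has RASs: those of
$\{a\ar\no b.\ \ b\ar\no d.\ \ d\ar\no a.\}$ are $\{a\}$, $\{b\}$ and $\{d\}$.

Definition~\ref{ras} is the characterization stated in Appendix~B of \citet{CF16}. That appendix also
gives a layer-by-layer definition, and the two do not always agree. For $\{a.\ \ b\ar\no a.\}$ the layered
definition yields only $\{a\}$, while $\{b\}$ is also maximal consistently supported. Our bounds do not
depend on this choice, as we explain at the end of Section~\ref{properties}.

For a set $M$ of atoms, let $\Lit(M)=M\cup\{\no A: A\notin M\}$. We say that $M$ \emph{agrees} with a set
$X$ of literals, or $X$ with $M$, if $X\subseteq\Lit(M)$.

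\section{Contextual Queries without Retraction}\label{main}

We abstract from the way in which proofs are found, and retain only what a table holds once a query has
succeeded.

\begin{definition}[Table]\label{table}
A \emph{table} of $\Pi$ is a set $\tau$ of literals such that:
\begin{itemize}
\item[(i)] some RAS of $\Pi$ agrees with $\tau$;
\item[(ii)] the atoms that belong to $\tau$ can be listed so that each is the head of a rule whose
positive body atoms come earlier in the list and whose negative body literals belong to $\tau$.
\end{itemize}
\end{definition}

Condition (i) says that the context is not empty. Condition (ii) says that the table contains a proof of
each of its atoms, together with the assumptions of that proof. Further negative literals, such as
recorded failures, are allowed. The empty set is a table, and so is $\Lit(M)$ for each RAS $M$. A union
of tables that all agree with the same RAS is a table.

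A query should succeed exactly when some RAS contains it along with all earlier successful queries. Failed
and repeated queries call for no update, so we only need to describe what happens along the others.

\begin{definition}[Session, Strategy, Width]\label{strategy}
A \emph{session} is a sequence of distinct atoms that all belong to one RAS. A \emph{strategy} assigns to
every session $\sigma$ a non-empty set $\T(\sigma)$ of tables, in such a way that:
\begin{itemize}
\item the empty session is assigned $\{\emptyset\}$;
\item for every session $\sigma A$, each table in $\T(\sigma A)$ contains $A$ and includes some table in
$\T(\sigma)$.
\end{itemize}
For $\ell\ge1$, let $w_\ell(\Pi)$ be the least $w$ such that some strategy has $|\T(\sigma)|\le w$ for all
sessions of length at most $\ell$. The \emph{width} of $\Pi$ is $w(\Pi)=\max_\ell w_\ell(\Pi)$.
\end{definition}

If $\Pi$ has $n\ge1$ atoms, then $w(\Pi)=w_n(\Pi)$. A strategy may extend one table in several ways, and it
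may drop tables. It may search freely while it processes a query, and no limit is placed on its running
time. It cannot remove a literal from a table stored at an earlier query.

\begin{definition}[Cover Number]\label{covernumber}
A set of tables \emph{covers} a family of RASs if each member of the family agrees with one of the tables.
The \emph{cover number} $c(\Pi)$ is the least $c$ such that, for every set $S$ of atoms, the RASs that
include $S$ are covered by at most $c$ tables that include $S$.
\end{definition}

Definition~\ref{strategy} only asks that some table survive. This already forces a strategy to account
for all the RASs that the queries have not excluded.

\begin{lemma}\label{coverage}
For every strategy and every session $\sigma$, the set $\T(\sigma)$ covers the RASs that contain the atoms
of $\sigma$. Hence $1\le c(\Pi)\le w(\Pi)$.
\end{lemma}
\begin{proof}
By induction, each table assigned to a session contains all the atoms of that session. Let $M$ be a RAS
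containing the atoms of $\sigma$. Extend $\sigma$ to a session $\sigma'$ that lists all of $M$, and take
$\tau'\in\T(\sigma')$. Some RAS $M'$ agrees with $\tau'$. Then $M\subseteq M'$, so $M=M'$. The table
$\tau'$ includes a table of $\T(\sigma)$, which therefore agrees with $M$.
\end{proof}

Some examples may help. The program $\Pi_0$ of the Introduction has cover number and width~$2$. The
ternary odd cycle of Section~\ref{background} has width~$1$, so odd cycles do not by themselves call for
more tables.

To see informally how the two parameters can differ, imagine a chain of choices $Q_1,\dots,Q_T$, each
among many atoms, and binary choices $X_1,\dots,X_T$. Suppose that an atom of $Q_i$ can be derived from
either outcome of $X_i$, and also from any assumed outcome of a later $Q_j$. If the queries are known in
advance, two tables are enough. We split on $X_i$ for the queried atom that lies furthest along the chain,
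and derive the other queried atoms of the chain from that outcome. If the queries arrive in the order of
the chain, however, each of them is the furthest at the time of its arrival. At every step the strategy
must either split again or branch over forecasts of a later outcome. Our lower bound runs many such chains
in parallel, so that many forecasts are pending at once.

\subsection{Properties of Width}\label{properties}

We begin with the case of a single table, which is the setting of \citet{CF16}.

\begin{theorem}\label{one}
For every program $\Pi$ the following conditions are equivalent:
\begin{itemize}
\item[(a)] $w(\Pi)=1$;
\item[(b)] $c(\Pi)=1$;
\item[(c)] each atom $A$ that belongs to some RAS belongs to a table $\tau_A$ that agrees with every RAS
containing $A$.
\end{itemize}
They can be decided in polynomial time with one round of parallel queries to an NP oracle. Moreover, a
family of sets is the family of RASs of some program of width $1$ if and only if it is the family of
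maximal cliques of a finite graph.
\end{theorem}

So, when one table suffices, it is enough to fix one proof for each atom, independently of the context.
On the other hand, if some three atoms occur pairwise in RASs but never all together, then one table is
not enough, however the rules are written.

The next two theorems are the main result. The first shows that a small cover number keeps the width
quasi-polynomial.

\begin{theorem}\label{upper}
Let $\Pi$ be a program with $n\ge2$ atoms and cover number $c$. For every $\ell\ge1$,
\[
w_\ell(\Pi)\ \le\ (3n+1)^{\,c^3\cdot\log n\cdot\log(2\ell)} .
\]
In particular, $w(\Pi)\le n^{O(c^3\log^2n)}$.
\end{theorem}

The strategy keeps one table for each short \emph{hint}. A hint consists of a few atoms, which are expected
to be queried, and a few literals, which are expected to be true. The heart of the proof is that every
session and every RAS containing it admit a short hint that leads to a suitable proof of every query.

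\begin{theorem}\label{lower}
Let $c\ge2$ and $b\ge1$ be integers with $(cb)^6\le2^b$, and let $\ell=(cb)^4$. There is a program $\Pi$
without positive body literals, with at least $2^b$ atoms and of size $2^{O(b)}$, such that
\[
c(\Pi)\le c\qquad\text{and}\qquad \log w_\ell(\Pi)\ \ge\ \frac{(c-1)\,b^2}{12\log(cb)} .
\]
The constant in $O(b)$ is absolute.
\end{theorem}

\begin{corollary}\label{cor}
Fix $c\ge2$, and consider the programs with at most $n$ atoms and cover number at most $c$.
\begin{itemize}
\item[(1)] The largest value of $\log w(\Pi)$ is $\Omega(\log^2n/\log\log n)$ and $O(\log^3n)$.
\item[(2)] For $\ell=\lceil\log^a n\rceil$ with $a\ge5$ fixed, the largest value of $\log w_\ell(\Pi)$ is
$\Omega(\log^2n/\log\log n)$ and $O(\log^2n\cdot\log\log n)$.
\end{itemize}
Both lower bounds are attained by programs of size at most $n$.
\end{corollary}

The corollary follows by taking $b=\lfloor\varepsilon\log n\rfloor$ for a small constant $\varepsilon>0$.
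At the other extreme, take $c=\lfloor 2^{b/6}/b\rfloor$ with $b$ large. Theorem~\ref{lower} then gives
programs of size $s$ with cover number at most $s$ and width $2^{s^{\Omega(1)}}$. Hence the factor $c^3$ in
Theorem~\ref{upper} cannot be replaced by a polynomial in $\log c$.

Finally, the test of Theorem~\ref{one} has no counterpart in the polynomial hierarchy for two or more
tables, unless that hierarchy equals PSPACE.

\begin{theorem}\label{pspace}
For every fixed $p\ge2$, deciding whether a given program has width at most $p$ is PSPACE-complete.
Hardness holds for programs without positive body literals.
\end{theorem}

The bounds depend very little on the particular semantics. The proofs of Lemma~\ref{coverage} and
Theorem~\ref{upper} use only that the RASs form a non-empty antichain of consistently supported sets. They
remain valid if Definitions~\ref{table}--\ref{covernumber} are read with any other such family, for instance
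the RASs that satisfy given constraints, provided there is one. In the programs built for
Theorems~\ref{lower} and~\ref{pspace}, every consistently supported set is contained in an answer set. So
the lower bound and the hardness result hold for every semantics that selects an antichain of consistently
supported sets including all answer sets. These are properties that \citet{CF16} state for the layered
definition. They also hold for the ordinary answer sets of a consistent program.

\section{Concluding Remarks}\label{conclusions}

Storing proofs in the context makes them available as lemmas, but it also commits the procedure to their
assumptions. We have measured this commitment by the number of tables needed for completeness. If one
table accounts for each set of queries, then ignorance of the future costs nothing. If a fixed number
$c\ge2$ of tables does, the worst-case cost is superpolynomial and at most quasi-polynomial.

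We have not determined the exact exponent for sessions of unrestricted length. The main loss in
Theorem~\ref{upper} is the factor $\log(2\ell)$, which comes from a hitting-set argument in
Lemma~\ref{hint}; we do not know whether it can be removed. The dependence of the exponent on $c$, roughly
linear in the lower bound and cubic in the upper bound, is also open.

Our model has two restrictions. First, it counts tables only. This makes the lower bound independent of
complexity assumptions, but the strategy of Theorem~\ref{upper} computes minimum covers and is not proposed
as an efficient implementation. Second, every atom may be queried, as in \citet{CF16}.
Lemma~\ref{coverage} relies on this, and programs with hidden atoms would need a separate analysis.

\begin{thebibliography}{99}

\bibitem[Alekhnovich et~al.(2011)]{ABBIMP11}
M.~Alekhnovich, A.~Borodin, J.~Buresh-Oppenheim, R.~Impagliazzo, A.~Magen, and T.~Pitassi. 2011.
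Toward a model for backtracking and dynamic programming. \emph{Computational Complexity} 20(4).

\bibitem[Bonatti et~al.(2008)]{BPS08}
P.~A. Bonatti, E.~Pontelli, and T.~C. Son. 2008.
Credulous resolution for answer set programming. In \emph{Proc.\ AAAI 2008}.

\bibitem[Costantini and Formisano(2015)]{CF15}
S.~Costantini and A.~Formisano. 2015.
Negation as a resource: a novel view on answer set semantics. \emph{Fundamenta Informaticae} 140(3--4).

\bibitem[Costantini and Formisano(2016)]{CF16}
S.~Costantini and A.~Formisano. 2016.
Query answering in resource-based answer set semantics. \emph{Theory and Practice of Logic Programming}
16(5--6), with supplementary appendices.

\bibitem[Dix(1995)]{Dix95}
J.~Dix. 1995.
A classification theory of semantics of normal logic programs: II. Weak properties.
\emph{Fundamenta Informaticae} 22(3).

\bibitem[Gebser et~al.(2009)]{GGMS09}
M.~Gebser, M.~Gharib, R.~Mercer, and T.~Schaub. 2009.
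Monotonic answer set programming. \emph{Journal of Logic and Computation} 19(4).

\bibitem[Gebser et~al.(2015)]{GOS15}
M.~Gebser, P.~Obermeier, and T.~Schaub. 2015.
Interactive answer set programming: preliminary report. arXiv:1511.01261.

\bibitem[Gelfond and Lifschitz(1988)]{GL88}
M.~Gelfond and V.~Lifschitz. 1988.
The stable model semantics for logic programming. In \emph{Proc.\ ICLP/SLP 1988}.

\bibitem[Gupta et~al.(2021)]{GKL21}
A.~Gupta, G.~Kehne, and R.~Levin. 2021.
Random order set cover is as easy as offline. arXiv:2111.06842.

\bibitem[Halld\'orsson et~al.(2002)]{HIMT02}
M.~M. Halld\'orsson, K.~Iwama, S.~Miyazaki, and S.~Taketomi. 2002.
Online independent sets. \emph{Theoretical Computer Science} 289(2).

\bibitem[Kuperberg and Majumdar(2019)]{KM19}
D.~Kuperberg and A.~Majumdar. 2019.
Computing the width of non-deterministic automata. \emph{Logical Methods in Computer Science} 15(4).
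arXiv:1811.00483.

\bibitem[Littlestone(1988)]{Lit88}
N.~Littlestone. 1988.
Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
\emph{Machine Learning} 2(4).

\bibitem[Marple and Gupta(2014)]{MG14}
K.~Marple and G.~Gupta. 2014.
Dynamic consistency checking in goal-directed answer set programming.
\emph{Theory and Practice of Logic Programming} 14(4--5). arXiv:1405.3603.

\bibitem[Stockmeyer and Meyer(1973)]{SM73}
L.~J. Stockmeyer and A.~R. Meyer. 1973.
Word problems requiring exponential time. In \emph{Proc.\ STOC 1973}.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{properties}}

\subsection{One Table}

We use the following observation twice. Suppose that several sets of literals satisfy condition~(ii) of
Definition~\ref{table}, and that their union contains no complementary pair. Then the atoms of the union
form a consistently supported set: concatenate the lists and keep the first occurrence of each atom.

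\begin{proof}[Proof of Theorem~\ref{one}]
Lemma~\ref{coverage} gives (a)$\Rightarrow$(b). Taking $S=\{A\}$ in Definition~\ref{covernumber} gives
(b)$\Rightarrow$(c). For (c)$\Rightarrow$(a), assign to each session the union of the tables $\tau_A$ of
its atoms. They all agree with any RAS containing the session, so their union is a table.

Let $G$ be the graph whose vertices are the atoms that belong to some RAS, two of them being adjacent if
they belong to a common RAS. Let $\Nb(A)$ consist of $A$ and its neighbours. Every RAS is a clique of~$G$.

Assume (c), and let $K$ be a clique. Any two of the tables $\tau_A$ with $A\in K$ agree with a common RAS,
so their union over $K$ has no complementary pair. By the observation, $K$ is contained in a consistently
supported set, and hence in a RAS. Since the RASs form an antichain, they are exactly the maximal cliques.
Conversely, given a graph, write for each vertex $A$ the rule $A\ar\no U_A$, where $U_A$ is the set of
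other vertices not adjacent to $A$. The consistently supported sets of this program are the cliques, and
the tables $\{A\}\cup\no U_A$ satisfy (c).

It remains to decide (c). Two atoms, possibly equal, belong to a common RAS iff they belong to a common
consistently supported set. So $G$ can be computed by parallel NP queries. For a vertex $A$, keep the
rules whose head is a vertex $B$ with $\Nb(A)\subseteq\Nb(B)$ and whose body negates no atom of $\Nb(A)$.
Delete their negative literals, and let $D_A$ be the least model of the resulting program. We claim that
(c) holds iff $A\in D_A$ for all vertices $A$. Given $G$, this can be checked in polynomial time.

Suppose that (c) holds. An atom $B\in\tau_A$ belongs to every RAS containing $A$, so
$\Nb(A)\subseteq\Nb(B)$. If $\no B\in\tau_A$, then $B$ belongs to no such RAS, so $B\notin\Nb(A)$. The rules
that justify $\tau_A$ are therefore kept, and $A\in D_A$.

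Conversely, suppose that $A\in D_A$ for all vertices $A$. Put $\tau_A=D_A\cup\{\no B:B\notin\Nb(A)\}$, a
set that satisfies condition~(ii). Let $M$ be a RAS, let $A,A'\in M$, and let $B\in D_A$. Then
$A'\in\Nb(A)\subseteq\Nb(B)$, so $\no B\notin\tau_{A'}$. By the observation, $\bigcup_{A\in M}D_A$ is
consistently supported. It includes $M$, so it equals $M$. Thus $D_A\subseteq M\subseteq\Nb(A)$ for each
$A\in M$, which means that $M$ agrees with $\tau_A$.
\end{proof}

\subsection{The Upper Bound}

Fix $\Pi$, $n$, $c$ and $\ell$ as in Theorem~\ref{upper}. Let $X$ be a set of literals and $S\subseteq X$ a
set of atoms. Define $\cov(S\mid X)$ as the least number of tables that include $S$ and together cover the
RASs that agree with $X$. It is finite because of the tables $\Lit(M)$, and it is $0$ iff no RAS agrees
with~$X$. Directly from the definitions,
\begin{equation}\label{mono}
\cov(S\mid S)\le c,\qquad\text{and}\qquad
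\cov(S\mid X)\le\cov(S'\mid X')\ \text{ whenever } S\subseteq S'\subseteq X'\subseteq X .
\end{equation}
For each pair with $\cov(S\mid X)>0$, fix a minimum cover, and fix one of its tables, denoted
$\first(S\mid X)$.

\begin{lemma}\label{drop}
Let $M$ be a RAS that agrees with $X$ but not with $\first(S\mid X)$. Then there is a literal
$L\in\Lit(M)\setminus X$ with $\cov(S\mid X\cup\{L\})\le\cov(S\mid X)-1$.
\end{lemma}
\begin{proof}
Choose $L\in\Lit(M)$ whose complement belongs to $\first(S\mid X)$. No RAS that agrees with $X\cup\{L\}$
agrees with that table, so the other tables of the fixed cover suffice. As the value has decreased,
$L\notin X$.
\end{proof}

Let $d=c^3\log n\log(2\ell)$. A \emph{hint} is a pair $(Z,J)$, where $Z$ is a set of atoms, $J$ is a set of
literals, and $|Z|+|J|\le d$. There are at most $(3n+1)^d$ hints.

Each hint determines a \emph{run} on a session $A_1,\dots,A_m$. The run starts with $\tau_0=\emptyset$. At
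step $t$, put
\[
P_t=\{A_1,\dots,A_t\},\qquad Z_t=Z\setminus P_t ,
\]
and call a set $\Lambda$ of literals \emph{good at $t$} if
\begin{equation}\label{good}
\cov\bigl(Z_t\cup\{A_t\}\ \big|\ \Lambda\cup Z_t\cup P_t\bigr)\ \le\ c-|\Lambda| .
\end{equation}
The empty set is good by~\eqref{mono}. Let $\Lambda_t$ be a good subset of $J$ of maximum cardinality, with
ties broken by a fixed order. The run sets
\[
\tau_t=\tau_{t-1}\cup\first\bigl(Z_t\cup\{A_t\}\ \big|\ \Lambda_t\cup Z_t\cup P_t\bigr).
\]
If the right-hand side is undefined or is not a table, the run stops permanently. Note that $\tau_t$
contains $A_t$, and that it depends only on the hint and on $A_1,\dots,A_t$.

The proof of the next lemma scans the session backwards. Each step either halves a family of candidates or
is served by half of that family. This kind of dichotomy is familiar from the halving algorithm of online
learning \citep{Lit88} and from online covering \citep{GKL21}.

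\begin{lemma}\label{hint}
Let $A_1,\dots,A_m$ be a session with $m\le\ell$, and let $M$ be a RAS containing its atoms. There is a hint
whose run completes all $m$ steps and ends with a table that agrees with $M$.
\end{lemma}
\begin{proof}
\emph{Choice of $Z$.} We process $t=m,m-1,\dots,1$ and \emph{mark} some of these indices. The set $Z$ will
consist of the atoms $A_t$ with $t$ marked. When we reach $t$, the set
$Z_t=\{A_u:u>t,\ u\text{ marked}\}$ is already determined, and so is the notion of being good at $t$. Let
\[
G_r(t)=\{\Lambda\subseteq\Lit(M): |\Lambda|=r,\ \Lambda\text{ is good at }t\},
\]
and let $r_t$ be the largest $r$ with $G_r(t)\neq\emptyset$. For $\Lambda\subseteq\Lit(M)$ the left-hand side
of~\eqref{good} is at least~$1$, because $M$ agrees with $\Lambda\cup Z_t\cup P_t$. Hence $0\le r_t\le c-1$.

If $u>t$ is marked, then $Z_u\cup\{A_u\}\subseteq Z_t\cup\{A_t\}$ and $Z_t\cup P_t\subseteq Z_u\cup P_u$.
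By~\eqref{mono},
\begin{equation}\label{nested}
G_r(t)\subseteq G_r(u)\qquad\text{for every $r$ and every marked $u>t$.}
\end{equation}

We maintain families $H_0,\dots,H_{c-1}$. Initially $H_r$ consists of all $r$-element subsets of $\Lit(M)$.
At index $t$, with $r=r_t$, we proceed as follows:
\begin{quote}
if $|G_r(t)|<|H_r|/2$, mark $t$ and replace $H_r$ by $G_r(t)$; otherwise change nothing.
\end{quote}
When we reach $t$, the family $H_r$ either has its initial value or equals $G_r(u)$ for some marked $u>t$.
So it includes $G_r(t)$, by~\eqref{nested}. Therefore, right after $t$ is processed, $G_{r_t}(t)$ is a
subfamily of $H_{r_t}$ that contains at least half of its members, whether or not $t$ was marked. We
\emph{assign} $t$ to this value of $H_{r_t}$.

The family $H_r$ starts with at most $n^r$ members. Each replacement more than halves it and leaves it
non-empty. So $H_r$ is replaced at most $r\log n$ times, and
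\[
|Z|\le\sum_{r=1}^{c-1}r\log n .
\]

\emph{Choice of $J$.} Let $r\ge1$, and let $H$ be one of the at most $r\log n+1\le2r\log n$ values taken
by $H_r$. At most $\ell$ indices $t$ are assigned to $H$, and for each of them $G_r(t)$ contains at least
half of~$H$. By averaging, some $\Lambda\in H$ belongs to $G_r(t)$ for at least half of these indices.
Select it, discard those indices, and repeat. After at most $\log(2\ell)$ selections no index remains.

Let $J\subseteq\Lit(M)$ be the union of all selected sets, over all $r$ and $H$. For each $t$, some member of
$G_{r_t}(t)$ is a subset of $J$; when $r_t=0$ this is the empty set. Moreover
\[
|Z|+|J|\ \le\ \sum_{r=1}^{c-1}\bigl(r\log n+2r^2\log n\log(2\ell)\bigr)
\ \le\ 3\log n\log(2\ell)\sum_{r=1}^{c-1}r^2\ \le\ d ,
\]
so $(Z,J)$ is a hint.

\emph{The run.} Every subset of $J$ is a subset of $\Lit(M)$. So the set $\Lambda_t$ chosen by the run has
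exactly $r_t$ elements, and $M$ agrees with $X=\Lambda_t\cup Z_t\cup P_t$. In particular,
$\first(Z_t\cup\{A_t\}\mid X)$ is defined. If $M$ did not agree with it, Lemma~\ref{drop} would give a
literal $L$ with $\Lambda_t\cup\{L\}\in G_{r_t+1}(t)$, contrary to the choice of $r_t$. Thus every table
added by the run agrees with $M$. Their unions are tables that agree with $M$, and the run never stops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
To a session of length $m\le\ell$, assign the tables $\tau_m$ of all runs that complete $m$ steps. There are
at most $(3n+1)^d$ of them. Each contains the last query and includes the previous table of its run. By
Lemma~\ref{hint} they cover the RASs containing the session, so there is at least one. To a longer session,
assign the tables $\Lit(M)$ of all RASs $M$ containing it. By the covering property at length $\ell$, this
completes the definition of a strategy.
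\end{proof}

\subsection{The Lower Bound}

The two remaining constructions have a common form. Suppose that the atoms are partitioned into non-empty
\emph{blocks}. A \emph{transversal} is a set with exactly one atom from each block. Let $\ex(A)$ be the set
of literals $\no B$, where $B$ ranges over the other atoms of the block of $A$. For a set $S$ of atoms, let
$\ex(S)=\bigcup_{A\in S}\ex(A)$. A transversal agrees with $\ex(A)$ iff it contains $A$.

\begin{lemma}\label{blocks}
Suppose that no rule of $\Pi$ has a positive body literal, and that the body of each rule with head $A$
includes $\ex(A)$. Suppose also that, for every transversal $M$ and every $A\in M$, the body of some rule
with head $A$ agrees with $M$. Then the RASs and the answer sets of $\Pi$ are both exactly the transversals.
\end{lemma}
\begin{proof}
A consistently supported set has at most one atom in each block, and every transversal is consistently
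supported. So the RASs are the transversals. The reduct of $\Pi$ by a transversal $M$ has a fact for each
atom of $M$ and no rule for any other atom, so $M$ is an answer set. Finally, every answer set is a RAS.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{The program.} Put
\[
N=2^b,\qquad k=\Bigl\lfloor\frac{b}{3\log(cb)}\Bigr\rfloor,\qquad K=k(c-1),\qquad T=k^2c^2b .
\]
The hypothesis gives $2\le k\le b$. Hence $T\le(cb)^3$, $T^k\le N$, $T+1\le N$, $2\le K\le T$ and
$KT\le\ell$.

For $g\in[K]$ and $i\in[T]$ there is a block $Q_{g,i}$ of $N$ atoms. We say that these atoms lie on
\emph{chain}~$g$ at \emph{position}~$i$. For each $k$-element set $I\subseteq[T]$ there is a block
$\{x_{I,1},\dots,x_{I,c}\}$. The rules are
\begin{align}
x_{I,r}&\ar\ex(x_{I,r}) &&\text{for all $I$ and $r\in[c]$,}\label{rx}\\
q&\ar\ex(q),\ \ex(q') &&\text{for $q\in Q_{g,i}$ and $q'\in Q_{g,j}$ with $j>i$,}\label{rforecast}\\
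q&\ar\ex(q),\ \no x_{I,r} &&\text{for $q\in Q_{g,i}$, $I\ni i$ and $r\in[c]$.}\label{rcase}
\end{align}
Since $c\ge2$, rules \eqref{rx} and \eqref{rcase} ensure that Lemma~\ref{blocks} applies. The number of atoms
lies between $N$ and $KTN+cN\le 2N^2$. The size is polynomial in the number of atoms, and so is $2^{O(b)}$.

\emph{The cover number.} Let $S$ be contained in a transversal; otherwise there is nothing to cover. On each
chain that meets $S$, call the atom of $S$ with the greatest position the \emph{top} of that chain. The tops
occupy at most $K=k(c-1)$ positions. Choose $k$-element sets $I_1,\dots,I_{c-1}$, not necessarily distinct,
whose union contains these positions. For $r\in[c]$ put
\[
\theta_r=S\cup\ex(S)\cup\{\no x_{I_1,r},\dots,\no x_{I_{c-1},r}\}.
\]
Each $\theta_r$ satisfies condition~(ii) of Definition~\ref{table}. Indeed, the tops are justified
by~\eqref{rcase}, the other chain atoms by~\eqref{rforecast} with $q'$ the top of their chain, and the
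remaining atoms by~\eqref{rx}. A transversal that includes $S$ has at most $c-1$ atoms in the blocks of
$I_1,\dots,I_{c-1}$, so it agrees with some~$\theta_r$. Those $\theta_r$ that satisfy condition~(i) therefore
form a cover, and $c(\Pi)\le c$.

\emph{The width.} Take a strategy that assigns at most $w$ tables to each session of length at most $\ell$.
Let $M$ be a uniformly random transversal. For $i\in[T]$, let $\sigma_i$ be the session that lists the chain
atoms of $M$ at positions $1,\dots,i$, ordered by position and then by chain. Conditionally on $\sigma_i$,
the set $\T(\sigma_i)$ is fixed, while the choices of $M$ in all the other blocks are independent and uniform.

Say that a table \emph{forecasts beyond $i$} if, for every chain $g$, it includes $\ex(q')$ for some atom
$q'$ on chain $g$ at a position greater than $i$. Let $E_i$ be the event that $M$ agrees with a table of
$\T(\sigma_i)$ that forecasts beyond~$i$. Such a table prescribes the choice of $M$ in $K$ blocks of size $N$
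that $\sigma_i$ does not mention. Hence
\[
\Pr[E_i]\le wN^{-K}.
\]
Let $E$ be the event that $M$ agrees with a table of $\T(\sigma_T)$ that contains a literal of the form
$\no x_{I,r}$ for at least $T/k$ distinct sets $I$. Conditioning on $\sigma_T$, we get
\[
\Pr[E]\le w\,(1-1/c)^{T/k}\le w\,e^{-kcb}\le wN^{-K}.
\]

We claim that one of $E_1,\dots,E_T,E$ always occurs. By Lemma~\ref{coverage}, $M$ agrees with some
$\tau\in\T(\sigma_T)$. For each $i$, the table $\tau$ includes a table $\tau_i\in\T(\sigma_i)$. If $E_i$ does
not occur, then $\tau_i$ does not forecast beyond $i$. So, for some $g$, the atom of $M$ in $Q_{g,i}$, which
belongs to $\tau_i$, is not justified in $\tau_i$ by a rule~\eqref{rforecast}. It is then justified by a
rule~\eqref{rcase}, and $\tau$ contains some $\no x_{I,r}$ with $i\in I$. If this happens for every $i$, these
sets $I$ cover $[T]$. There are then at least $T/k$ of them, and $E$ occurs.

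It follows that $1\le(T+1)\,wN^{-K}$, so $w\ge N^{K-1}\ge N^{K/2}$. Since $k\ge b/(6\log(cb))$,
\[
\log w\ \ge\ \frac{bk(c-1)}{2}\ \ge\ \frac{(c-1)\,b^2}{12\log(cb)} .\qedhere
\]
\end{proof}

\subsection{Deciding the Width}

We reduce from the truth problem for formulas
$\Phi=\forall u_1\exists e_1\cdots\forall u_m\exists e_m\,\varphi$, with $m\ge1$ and $\varphi$ a non-empty
conjunction of clauses. This problem is PSPACE-complete \citep{SM73}. The difficulty is that queries may be
posed in any order, whereas the order of the quantifiers is fixed. We first define a game in which a
departure from the intended order only helps the player who answers.

The game has Boolean variables $u_i,e_i$ for $i\in[m]$, \emph{challenges} $d_1,\dots,d_{m+1}$, and
\emph{guesses} $g_2,\dots,g_{m+1}$. There are $m+1$ groups of \emph{requests}. Each request has a non-empty set
of \emph{answers}, which are partial assignments to the variables.
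\begin{itemize}
\item For $i\in[m]$, group $i$ has the requests $(i,\beta,\delta)$ with $\beta,\delta\in\{0,1\}$. An answer
sets $u_i=\beta$ and $d_i=\delta$, and gives arbitrary values to $e_i$ and $g_{i+1}$.
\item Group $m+1$ has the requests $(C,\delta)$, where $C$ is a clause of $\varphi$ and $\delta\in\{0,1\}$. An
answer sets $d_{m+1}=\delta$. In addition, it either makes one literal of $C$ true, or gives $d_i$ and $g_i$ a
common value for one index $i\in\{2,\dots,m+1\}$. If $i=m+1$, that value must be $\delta$.
\end{itemize}
No answer assigns any other variable. The \emph{user} makes at most one request from each group, in any order.
The \emph{responder} answers each request immediately, and wins if no two answers ever give different values
to a variable.

\begin{lemma}\label{game}
The responder has a winning strategy iff $\Phi$ is true.
\end{lemma}
\begin{proof}
Let $\Phi$ be false. The user takes the groups in increasing order. The values $\beta$ follow a winning
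strategy of the universal player, and each challenge $d_i$ with $i\ge2$ is chosen to differ from the guess
$g_i$ just made. After group $m$ some clause $C$ is false. The request $(C,1-g_{m+1})$ then has no answer
consistent with the earlier ones.

Let $\Phi$ be true. As long as the groups come in the order $1,2,\dots$, the responder chooses the $e_i$ by a
winning strategy of the existential player, and guesses arbitrarily. If group $m+1$ is reached in this way,
the requested clause has a true literal, which gives a consistent answer. Otherwise, at some point the groups
requested so far are $1,\dots,j$, with $j\ge0$, and the next request comes from a group $i>j+1$. Let $\delta$ be
its challenge. The guess $g_i$ is still unassigned. From now on the responder uses $g_i=\delta$ when answering
group $i-1$, uses $d_i=g_i=\delta$ when answering group $m+1$, and makes all other choices arbitrarily. Only
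$d_i$ and $g_i$ can be assigned by two answers, and they always receive the value~$\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pspace}]
\emph{Membership.} The inequality $w(\Pi)\le p$ says that the second player wins a game of at most $n$ rounds.
In each round the first player extends the session, and the second supplies between $1$ and $p$ tables as in
Definition~\ref{strategy}. Positions have polynomial size. Whether a sequence is a session, and whether a set
is a table, can be checked in polynomial space by enumerating sets of atoms. So the game can be evaluated in
polynomial space.

\emph{The program.} For each group of requests there is a block, with an atom $q_a$ for each request $a$ of
the group. One further block consists of the following \emph{selectors}: two atoms $s_0$ and $s_1$, the
variables of the game, an atom $[a,\alpha]$ for each request $a$ and each answer $\alpha$ to it, and a set $Z$
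of $p-2$ additional atoms. Define
\begin{align*}
U_1(a,\alpha)&=\{s_1\}\cup\{v:\alpha(v)=1\}\cup\{[a,\alpha']:\alpha'\ne\alpha\},\\
U_0(a,\alpha)&=\{s_0\}\cup\{v:\alpha(v)=0\}\cup\{[a,\alpha]\}.
\end{align*}
The sets $U_1(a,\alpha)$ and $U_0(a,\alpha')$ are disjoint iff $\alpha=\alpha'$. For $a\ne a'$, the sets
$U_1(a,\alpha)$ and $U_0(a',\alpha')$ meet exactly in the variables that $\alpha$ sets to $1$ and $\alpha'$ sets
to $0$. The rules are
\begin{align}
s&\ar\ex(s) &&\text{for each selector $s$,}\notag\\
q_a&\ar\ex(q_a),\ \no\bigl(Z\cup U_h(a,\alpha)\bigr) &&\text{for each answer $\alpha$ to $a$ and $h\in\{0,1\}$,}\label{rh}\\
q_a&\ar\ex(q_a),\ \ex(z) &&\text{for each $z\in Z$.}\label{rz}
\end{align}
For every request $a$ and selector $s$, some rule for $q_a$ does not contain $\no s$. Hence
Lemma~\ref{blocks} applies. The program $\Pi$ can be built in polynomial time. By Lemma~\ref{game}, it suffices
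to show that $w(\Pi)\le p$ iff the responder wins.

\emph{From the game to $p$ tables.} Fix a winning strategy of the responder. A session consists of atoms $q_a$
from distinct groups and at most one selector. Let $S$ be the set of atoms of a non-empty session, and put
$D=S\cup\ex(S)$. If $S$ has no selector, let $\alpha_a$ be the responder's answer to $a$ when the requests are
made in the order of the session. Assign the $p$ sets
\[
D\cup\no\Bigl(Z\cup\bigcup_{q_a\in S}U_h(a,\alpha_a)\Bigr)\quad(h=0,1),
\qquad\qquad D\cup\ex(z)\quad(z\in Z).
\]
They are tables: condition~(ii) is clear, and they agree with the transversals that include $S$ and contain
$s_{1-h}$ or $z$, respectively. They grow along the session. Since the answers are consistent, the unions for
$h=0$ and $h=1$ are disjoint. So, for each selector $s$, one of these tables does not contain $\no s$.

If $S$ contains a selector $s$, assign the single set $D$. It is a table, since each $q_a$ has a rule whose
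selector literals all belong to $\ex(s)$. At the step where $s$ is queried, $D$ includes any earlier table that
does not contain $\no s$, and afterwards $D$ only grows. Thus $w(\Pi)\le p$.

\emph{From $p$ tables to the game.} Fix a strategy with at most $p$ tables. The responder submits to it the
query $q_a$ for each request $a$. Consider the tables after at least one request. By Lemma~\ref{coverage},
\begin{equation}\label{each}
\text{for each selector $s$, some table does not contain $\no s$.}
\end{equation}
Every table includes the body of a rule for each queried atom. So a table without $\no z$, where $z\in Z$,
includes $\ex(z)$. This accounts for $p-2$ distinct tables, each of which negates all selectors outside~$Z$.
Call a table \emph{ordinary} if it fails to negate some selector outside $Z$. There are at most two ordinary
tables, and neither includes the body of a rule~\eqref{rz}.

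For $h\in\{0,1\}$, use \eqref{each} to choose a table $\tau_h$ without $\no s_{1-h}$. It is ordinary, so it
justifies every queried atom by a rule~\eqref{rh} with index $h$. In particular it contains $\no s_h$, and so
$\tau_0\ne\tau_1$. Hence these are the only ordinary tables, and $\tau_h$ is the only table without
$\no s_{1-h}$. Two facts follow.
\begin{itemize}
\item By \eqref{each}, no selector outside $Z$ is negated in both $\tau_0$ and $\tau_1$.
\item After a further request, the new $\tau_h$ includes an old table. That table does not contain
$\no s_{1-h}$, so it is the old $\tau_h$.
\end{itemize}
Once request $a$ has been submitted, $\tau_1$ includes some $\no U_1(a,\alpha)$ and $\tau_0$ includes some
$\no U_0(a,\alpha')$. By the first fact $\alpha=\alpha'$, and the responder gives this answer. By the second
fact, a variable that some answer sets to $h$ stays negated in $\tau_h$ from then on. By the first fact again,
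no variable ever receives both values. So the responder wins.
\end{proof}

\end{document}
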